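# The trade-off between efficiency and robustness for affine equivariant scatter estimators with dimension proportional to the sample size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study affine equivariant estimators of the covariance matrix of a $p$-variate normal distribution with known center, under Kullback-Leibler loss per coordinate, when $p/n\to\kappa\in(0,1)$. A fraction $\varepsilon<(1-\kappa)/2$ of the $n$ observations is replaced by outliers, which may depend on the sample. We show that the least asymptotic maximum risk compatible with a given efficiency is the larger of the unconstrained minimax risk and an explicit function. This function involves the risk $r$ of the sample covariance matrix on clean data and an integral $t(\varepsilon)$ of the Marchenko-Pastur and Wachter quantile functions. For each $\kappa$ there is a threshold $\varepsilon_0>0$ below which more can be said. A single fully efficient estimator has maximum risk exactly $r+t(\varepsilon)-1$ at every $\varepsilon<\varepsilon_0$, and no fully efficient estimator does better at any of these rates. The unconstrained minimax risk is $r+\log t(\varepsilon)+o(\varepsilon^2)$ as $\varepsilon\to0$. Hence at small contamination rates full efficiency has a strictly positive price.

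## 1 Introduction

The optimality theory of Huber (1964) and Hampel (1974) tells how much efficiency must be given up to obtain a given protection against outliers. It does so for fixed dimension $p$ and sample size $n$ tending to infinity. In multivariate analysis, however, the ratio $n/p$ is often moderate, and this theory may then be a poor guide.

Maronna and Yohai (2013) proposed to judge an estimator by its finite-sample efficiency and by its maximum mean loss at a given contamination rate. They introduced the distance-constrained maximum likelihood (DCML) estimator, which moves a robust initial estimate a limited distance towards the classical one. For scatter matrices they ran simulations with Kullback-Leibler loss, $n/p=5,10,20$ and contamination rates 0.1 and 0.2; see also Maronna and Yohai (2015). DCML raised the efficiency considerably, usually with a small increase in the maximum loss. This leaves two questions open. What is the best performance that any estimator can have when $n/p$ is moderate? Is an increase in the maximum loss unavoidable?

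Earlier theory does not answer them. Error bounds for robust covariance estimation, in several cases with matching rates, were obtained by Chen, Gao and Ren (2018), Diakonikolas et al. (2019), Abdalla and Zhivotovskiy (2022), Minasyan and Zhivotovskiy (2023) and Ozminkowski, Jiang and Neykov (2026). These hold up to constant factors, while efficiency is a matter of constants. Exact limits with $p$ proportional to $n$ are known for particular M-estimators, without outliers (Couillet, Pascal and Silverstein, 2015) and with specified outliers (Morales-Jimenez, Couillet and McKay, 2015). They are not optimality results against the worst contamination.

This paper treats both questions in the limit $p/n\to\kappa\in(0,1)$, for affine equivariant estimators and normal data with known center. The outliers are arbitrary and may depend on the sample, as in the definition of the replacement breakdown point. They therefore form a larger class than the point masses used in the simulations just mentioned.

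The results are expressed through two explicit quantities. One is the limiting risk $r$ of the sample covariance matrix $S$ on clean data. The other, $t=t(\varepsilon)>1$, is the factor by which outliers can inflate the trace of $S$ while remaining invisible to every invariant procedure. We prove the following.

- For every $\varepsilon<(1-\kappa)/2$ and $s\in[1/t,1]$, the least maximum risk among estimators whose risk on clean data is at most $r+s-1-\log s$ equals
$$\max\{M^*(\varepsilon),\ r+st-1-\log s\},$$
where $M^*(\varepsilon)\ge r+\log t$ is the unconstrained minimax risk.
- For $\varepsilon$ below a threshold $\varepsilon_0(\kappa)>0$ there is a uniformly best fully efficient estimator. It does not depend on $\varepsilon$, its maximum risk is $r+t(\varepsilon)-1$, and it resists $[(n-p)/2]$ outliers without breaking down.
- As $\varepsilon\to0$, $M^*(\varepsilon)=r+\log t+O(\varepsilon^{15/7})$. Thus no fully efficient estimator is minimax at small rates. In contrast, full efficiency costs nothing if $\varepsilon\in(0.39,0.5)$ and $\kappa$ is small enough.

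We do not obtain a closed form for $M^*$ or a numerical value for $\varepsilon_0$. The estimators involve searches over subsets of the data, and are not proposed as practical algorithms.

Section 2 defines the risks and the estimators. Section 3 contains the theorems and their proofs, and Section 4 discusses the size of the price.

## 2 Multivariate scatter

Throughout, $n\to\infty$ and $p/n\to\kappa\in(0,1)$. For $p\times p$ matrices put $\tau(V)=p^{-1}\operatorname{tr}V$ and $\operatorname{ld}V=p^{-1}\log\det V$. The operator norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and $[\cdot]$ is the integer part. The letter $c$ denotes positive constants that depend only on $\kappa$. The loss is
$$L(V,\Sigma)=\tau(\Sigma^{-1}V)-\operatorname{ld}(\Sigma^{-1}V)-1 .$$
Since $L\ge0$, for positive definite $V$ and $B$ we have
$$\tau(VB)-\operatorname{ld}V-1\ \ge\ \operatorname{ld}B. \tag{1}$$

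An *estimator* is a sequence of Borel maps $V$, from samples $y=(y_1,\dots,y_n)$ that span $R^p$ to positive definite matrices, such that $V(gy_1,\dots,gy_n)=gV(y)g'$ for all nonsingular $g$. Hence we may assume that the clean sample $x$ consists of independent $\mathrm N_p(0,I)$ vectors. For $B\subset\{1,\dots,n\}$ put
$$S_B(y)=\frac1n\sum_{i\in B}y_iy_i',$$
and write $S(y)$ when $B$ contains all indices. The matrix with rows $y_i'$, $i\in B$, is $Y_B$.

### 2.1 Efficiency and maximum risk

Call $\Lambda_m(V,x)$ the supremum of $L(V(y),I)$ over all $y$ that differ from $x$ in at most $m$ positions. It is universally measurable in $x$. Put $R_n(V,m)=\mathbb E\Lambda_m(V,x)$ and define
$$R(V)=\limsup_nR_n(V,0),\qquad M(V,\varepsilon)=\lim_{\varepsilon'\downarrow\varepsilon}\limsup_nR_n(V,[n\varepsilon']),\qquad M^*(\varepsilon)=\inf_VM(V,\varepsilon).$$
The limit from the right amounts to allowing $n\varepsilon+o(n)$ outliers. We always take $0<\varepsilon<(1-\kappa)/2$.

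We need two classical limit laws (Wachter, 1980; Bai and Silverstein, 2010, Chapters 3 and 4). Let $A$ and $B$ be disjoint, with $|A|/n\to a>\kappa$ and $|B|/n\to b$. The eigenvalue distribution of $S_A(x)$ converges in probability to the Marchenko-Pastur law $\mathcal W_a$, with density
$$\frac{\sqrt{(w_+-v)(v-w_-)}}{2\pi\kappa v},\qquad w_\pm=(\sqrt a\pm\sqrt\kappa)^2. \tag{2}$$
That of $S_A(x)^{-1}S_B(x)$ converges to the Wachter law $\mathcal F_{a,b}$, which has mass $(1-b/\kappa)_+$ at zero and density
$$\frac{(a-\kappa)\sqrt{(f_+-v)(v-f_-)}}{2\pi\kappa v(1+v)},\qquad f_\pm=\left(\frac{\sqrt{ab}\pm\sqrt{\kappa(a+b-\kappa)}}{a-\kappa}\right)^2. \tag{3}$$
Their means are $a$ and $b/(a-\kappa)$. Their variances are $a\kappa$ and $b\kappa(a+b-\kappa)/(a-\kappa)^3$.

The risk of $S$ on clean data is $r_n=-\mathbb E\operatorname{ld}S(x)$, which tends to
$$r=r(\kappa)=1+\frac{1-\kappa}{\kappa}\log(1-\kappa)=\sum_{j\ge1}\frac{\kappa^j}{j(j+1)}.$$
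No estimator has smaller risk, as (10) below shows. The *efficiency* of $V$ is $r/R(V)$, and $V$ is *fully efficient* if this equals one.

Let $w$ and $f$ be the quantile functions of $\mathcal W_{1-\varepsilon}$ and $\mathcal F_{1-\varepsilon,\varepsilon}$, both arranged to be nonincreasing. Define
$$t(\varepsilon)=\int_0^1w(u)\,(1+f(u))\,du,\qquad \phi(s,\varepsilon)=r+s\,t(\varepsilon)-1-\log s. \tag{4}$$
The function $t$ is continuous, with $t(0)=1$. The correlation of $w$ and $f$ lies in $[0,1]$, so that with $a=1-\varepsilon$
$$0\le t(\varepsilon)-1-\frac{\kappa\varepsilon}{a-\kappa}\le\kappa\sqrt{\frac{a\varepsilon(1-\kappa)}{(a-\kappa)^3}} . \tag{5}$$
For small $\varepsilon$, $f$ vanishes outside $[0,\varepsilon/\kappa]$. On that interval $f$ and $w$ are within $c\sqrt\varepsilon$ of $\kappa/(1-\kappa)$ and $(1+\sqrt\kappa)^2$ respectively. Therefore
$$t(\varepsilon)=1+\beta\varepsilon+O(\varepsilon^{3/2}),\qquad\beta=\frac{2\sqrt\kappa}{1-\sqrt\kappa}. \tag{6}$$

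### 2.2 Regular samples

Normalized traces concentrate at speed $n^2$ (Guionnet and Zeitouni, 2000), while there are only $2^n$ subsamples. So all subsamples of a normal sample behave typically at the same time. We now make this precise.

Call $B$ *large* if $|B|\ge p+(1-\kappa)n/4$. Given $c_0>0$ and $\eta_n\to0$, an array $(z_i)_{i\in A}$ with $A$ large is *regular* if it satisfies two conditions.

A) $c_0I\preceq S_B(z)\preceq16I$ for all large $B\subset A$.

B) For all $l\le1/\eta_n$ and all $B_1,\dots,B_l\subset A$, the number $\tau(S_{B_1}(z)\cdots S_{B_l}(z))$ is within $\eta_n$ of its expectation for a standard normal sample.

**Lemma 1.** *(i) Fix $\gamma>0$ and let $\lambda$ be the least eigenvalue among all $S_B(x)$ with $|B|\ge p+\gamma n$. Every moment of $\|S(x)\|$ and of $1/\lambda$ stays bounded as $n\to\infty$.*

*(ii) One can choose $c_0=c_0(\kappa)$ and $\eta_n\to0$ so that, for large $n$, $x$ is regular with probability at least $1-3e^{-n}$.*

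**Proof:** The data matrix satisfies $\mathrm P(\|X\|>\sqrt n+\sqrt p+v)\le e^{-v^2/2}$. This gives the moments of $\|S(x)\|$, and also $\mathrm P(\|X\|>4\sqrt n)\le e^{-n}$.

For a standard normal $N\times p$ matrix $Z$ and $k=N-p+1$, we have $\mathrm P(\lambda_{\min}(Z'Z)\le v)\le(Nv)^{k/2}/k!$ (Chen and Dongarra, 2005, Lemma 4.1). Take $N=\lceil p+\gamma n\rceil$ and sum over subsets. This gives $\mathrm P(\lambda\le v)\le(c_\gamma v)^{k/2}$ with $k\ge\gamma n$, which proves (i) and provides $c_0$.

On the convex set $\{\|X\|\le4\sqrt n\}$, the trace in (B) is Lipschitz in the Frobenius norm with constant $c_l/n$. Composing it with the projection onto this set changes its expectation by $o(1)$, uniformly in the $B_j$. By Gaussian concentration, the composition deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2n^2/2c_l^2)$. There are $2^{ln}$ choices of the sets. So (ii) follows if $\eta_n$ tends to zero slowly enough. ∎

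We fix this choice of $c_0$ and $\eta_n$.

**Lemma 2.** *Consider a product of a fixed number of factors $S_B$ and $S_C^{-1}$, where all the sets lie in $A$ and the sets $C$ are large. Its normalized traces for any two regular arrays on $A$ differ by $o(1)$, uniformly in the arrays and the sets. In particular, the limits (2) and (3) hold along every sequence of regular arrays when the first set is large, and all the eigenvalues involved are bounded by a constant.*

**Proof:** Approximate $1/v$ uniformly on $[c_0,16]$ by polynomials and use (B). For the last statement, compare spectral moments with those of a normal sample, which is regular with probability tending to one. ∎

A subsequence argument shows that these limits are uniform in the sizes of the sets. All $o(\cdot)$ terms that come from Lemma 2 are uniform in this sense.

Given data $y$, call a pair $(A,\Sigma)$ *plausible* if $(\Sigma^{-1/2}y_i)_{i\in A}$ is regular, and put $\varepsilon_A=1-|A|/n$. This notion is equivariant, and the plausible pairs form a compact set. Traces of products of factors $S_BS_C^{-1}$ do not change under linear transformations of the data. So Lemma 2 applies to such products for $y$ itself, on the index set of any plausible pair. The use of subsets all of whose subsamples behave well is related to the resilience of Steinhardt, Charikar and Valiant (2018).

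### 2.3 Estimators

We first need an initial estimator $V_0$. Let $H$ and $H'$ range over index sets of size $h=\lceil(n+p)/2\rceil$. Define $V_0(y)$ as the average of $S_H(y)$ over the sets $H$ that minimize
$$\max_{H'}\lambda_{\max}\big(S_{H'}(y)^{-1}S_H(y)\big).$$
If some $S_{H'}(y)$ is singular, put $V_0=S$.

As in DCML, the final estimate is confined to a neighborhood of the initial one, namely
$$\mathcal V(y)=\{V:\ n^{-1}V_0(y)\preceq V\preceq nV_0(y)\}.$$
For a constant $\varepsilon_0$ to be chosen later, define
$$\widehat V(y)=\arg\min_{V\in\mathcal V(y)}\ \max\big\{L(V,\Sigma)-t(\varepsilon_A):\ (A,\Sigma)\text{ plausible},\ \varepsilon_A\le\varepsilon_0\big\}. \tag{7}$$
The minimizer is unique by strict convexity. If there is no such pair, put $\widehat V=V_0$.

We also need a way to set the efficiency of an arbitrary estimator $V$. Say that $y$ *looks normal* if some plausible pair has $A=\{1,\dots,n\}$. For $s>0$ define
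$$V^{(s)}(y)=\begin{cases}sS(y)&\text{if }y\text{ looks normal},\\ V(y)&\text{otherwise.}\end{cases} \tag{8}$$
Switching between a classical and a robust estimate is an old device; see for instance He and Wang (1996).

### 2.4 Breakdown point

Let $y$ differ from $x$ in $m\le n-h=[(n-p)/2]$ positions. Call $\lambda$ the least eigenvalue among all $S_B(x)$ with $|B|=h-m$. Then $S_H(y)\succeq\lambda I$ for every $H$. Some $H$ contains no outliers, and its criterion is at most $\|S(x)\|/\lambda$. It follows that
$$\lambda I\preceq V_0(y)\preceq\lambda^{-1}\|S(x)\|^2I. \tag{9}$$

Since $h-m\ge p$, we have $\lambda>0$ when $x$ is in general position. So neither $V_0$ nor $\widehat V$ breaks down with $[(n-p)/2]$ outliers. This fraction tends to $(1-\kappa)/2$, the limit of the upper bound of Davies (1987). Lemma 1 and (9) also show that $M^*(\varepsilon)<\infty$.

## 3 Asymptotic results

### 3.1 A lower bound

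We construct outliers that leave the distribution of every invariant statistic exactly unchanged. They are aligned with the principal axes along which the clean sample happens to be too long.

**Theorem 1.** *For every estimator $V$, every $\varepsilon\in(0,(1-\kappa)/2)$ and every $\theta\in(0,1)$,*
$$\theta M(V,\varepsilon)+(1-\theta)R(V)\ \ge\ r+\log\big(1+\theta(t(\varepsilon)-1)\big).$$

**Proof:** Put $m=[n\varepsilon]$. We may assume that the risks are finite. Let $z$ be a standard normal sample, write $S=S(z)$, and put $\widetilde V=S^{-1/2}V(z)S^{-1/2}$. By equivariance $\widetilde V$ is a function of $Z(Z'Z)^{-1/2}$, and so it is independent of $S$. Since $\mathbb ES=I$,
$$R_n(V,0)=r_n+\mathbb E\big[\tau(\widetilde V)-\operatorname{ld}\widetilde V-1\big]. \tag{10}$$

*The contamination.* Let $A$ be a uniformly random set of size $n-m$, independent of $z$, and write $S_A=S_A(z)$. Let $j_1\ge\dots\ge j_p$ be the eigenvalues of $J=S_A^{-1/2}SS_A^{-1/2}$. Choose $\Gamma$ uniformly among the corresponding ordered orthonormal eigenbases. Let $w_1\ge\dots\ge w_p$ be the eigenvalues of an independent copy of $S_A$, and put
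$$W=\Gamma\operatorname{diag}(w_i)\Gamma',\qquad g=W^{1/2}S_A^{-1/2},\qquad y_i=gz_i\quad(1\le i\le n).$$

Condition on $A$. The law of $J$ is orthogonally invariant. Hence $\Gamma$ is Haar distributed, and $W$ has the law of $S_A$. The matrix $Z_AS_A^{-1/2}$ is independent of $(S_A,Z_{A^c})$, and therefore of $W$. So $Y_A=Z_AS_A^{-1/2}W^{1/2}$ is standard normal. Completing $Y_A$ with fresh normal rows gives a clean sample that differs from $y$ in at most $m$ positions. Therefore $R_n(V,m)\ge\mathbb EL(V(y),I)$.

Put $\Xi=S^{1/2}g'gS^{1/2}$ and $\bar\Xi=\mathbb E(\Xi\mid z)$. We have $V(y)=gS^{1/2}\widetilde VS^{1/2}g'$. Also $\mathbb E\operatorname{ld}\Xi=-r_n$, because $W$ and $S_A$ have the same law. Thus
$$R_n(V,m)\ge r_n+\mathbb E\big[\tau(\widetilde V\bar\Xi)-\operatorname{ld}\widetilde V-1\big].$$
Combining this with (10) and (1),
$$\theta R_n(V,m)+(1-\theta)R_n(V,0)\ge r_n+\mathbb E\operatorname{ld}\big(\theta\bar\Xi+(1-\theta)I\big).$$
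The function $\log(\theta v+1-\theta)$ is Lipschitz on $[0,\infty)$. So it suffices to prove
$$\mathbb E\,\tau\big((\bar\Xi-t(\varepsilon)I)^2\big)\to0. \tag{11}$$

*Reduction to polynomials.* Put $T_A=S^{-1/2}S_AS^{-1/2}$. The polar decomposition $S_A^{-1/2}S^{1/2}=J^{1/2}Q$ gives $T_A^{-1}=Q'JQ$ and $\Xi=Q'JWQ$. Almost surely the only multiple eigenvalue of $J$ is $j_i=1$ for $i>m$, which can occur only if $m<p$. Hence $\mathbb E(\Xi\mid z,A)$ has the eigenvectors of $T_A$ and eigenvalues $\bar w_ij_i$. Here $\bar w_i=\mathbb Ew_i$ for $i\le m$, and for $i>m$ it is the average of $\mathbb Ew_l$ over $l>m$.

By (2), (3) and Lemma 1, the step function with values $\bar w_ij_i$ converges in $L^2(\mathrm P\otimes du)$ to $\bar w(1+f)$. Here $\bar w=w$ on $\{f>0\}$, and on $\{f=0\}$ it is the average of $w$ over that set. This limit has integral $t(\varepsilon)$. It is a bounded Borel function of $1/(1+f)$, since $f$ is strictly decreasing where it is positive.

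The eigenvalues of $T_A$ are $1/j_i\in(0,1]$. So for every $\zeta>0$ there is a polynomial $q$ with
$$\limsup_n\mathbb E\,\tau\big((\mathbb E(\Xi\mid z,A)-q(T_A))^2\big)\le\zeta^2 .$$
Put $\bar q=\lim\mathbb E\tau(q(T_A))$, so that $|\bar q-t(\varepsilon)|\le\zeta$. Conditional expectation is a contraction. Hence (11) follows if $\mathbb E(q(T_A)\mid z)$ approaches $\bar qI$ in the same norm. With $A^*$ an independent copy of $A$, this means
$$\mathbb E\,\tau\big(q(T_A)q(T_{A^*})\big)\to\bar q^{\,2}. \tag{12}$$

*Proof of (12).* Let $\Pi$ be the projection onto the column space of $Z$. Let $P$ and $P^*$ be the coordinate projections onto $A$ and $A^*$. For $i,l\ge1$,
$$\operatorname{tr}(T_A^iT_{A^*}^l)=\operatorname{tr}\big((\Pi P)^i(\Pi P^*)^l\big).$$
The uniformly distributed projection $\Pi$ is asymptotically free from $(P,P^*)$ (Collins and Śniady, 2006).

If the families $(a_i)$ and $(b_i)$ are free, the moment of $a_1b_1\cdots a_kb_k$ depends on the $b_i$ only through the moments of their subproducts taken in increasing order (Nica and Speicher, 2006, Theorem 14.4). Here those subproducts are $P$, $P^*$ and $PP^*$. Their traces divided by $n$ tend to $1-\varepsilon$, $1-\varepsilon$ and $(1-\varepsilon)^2$.

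These three limits do not change if $P^*$ is replaced by an independent, uniformly distributed projection of the same rank. So neither does the limit in (12). After this replacement, $T_{A^*}$ keeps its marginal law and is independent of $(z,A)$. Then $\mathbb Eq(T_{A^*})$ is a multiple of $I$ by orthogonal invariance, and (12) follows. ∎

Weighting the risk at the model against the maximum risk goes back to Hodges and Lehmann (1952); see also Bickel (1984). Iverson et al. (2026) give related lower bounds, up to constants, on the sensitivity of estimators of a normal mean to data-dependent replacements.

### 3.2 Efficiency

Every efficiency in $(0,1]$ equals $r/\phi(s,0)$ for a unique $s\in(0,1]$.

**Theorem 2.** *Let $0<\varepsilon<(1-\kappa)/2$. If $M(V,\varepsilon)<\infty$, the estimator (8) satisfies*
$$R(V^{(s)})=\phi(s,0),\qquad M(V^{(s)},\varepsilon)\le\max\{M(V,\varepsilon),\phi(s,\varepsilon)\}. \tag{13}$$
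*Moreover $M^*(\varepsilon)\ge r+\log t(\varepsilon)$, and for $1/t(\varepsilon)\le s\le1$*
$$\inf\{M(V,\varepsilon):R(V)\le\phi(s,0)\}=\max\{M^*(\varepsilon),\phi(s,\varepsilon)\}. \tag{14}$$
*For $0<s<1/t(\varepsilon)$ the infimum is $M^*(\varepsilon)$.*

**Proof:** Write $t=t(\varepsilon)$. Since $M(V,\varepsilon)\ge R(V)$, letting $\theta\uparrow1$ in Theorem 1 gives $M^*(\varepsilon)\ge r+\log t=\phi(1/t,\varepsilon)$.

For $1/t<s<1$ choose $\theta$ with $1/s=1+\theta(t-1)$. The bound in Theorem 1 then equals $\theta\phi(s,\varepsilon)+(1-\theta)\phi(s,0)$. So $R(V)\le\phi(s,0)$ implies $M(V,\varepsilon)\ge\phi(s,\varepsilon)$. The case $s=1$ follows by letting $s\uparrow1$. This proves "$\ge$" in (14). The remaining assertions follow from (13), which we now prove.

Take $\varepsilon<\varepsilon'<\varepsilon''<(1-\kappa)/2$ and a finite $b>\limsup R_n(V,m'')$, where $m'=[n\varepsilon']$ and $m''=[n\varepsilon'']$. Write $\Lambda_m=\Lambda_m(V,x)$. We first show that
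$$\mathbb E(\Lambda_{m'}-b)_+\to0. \tag{15}$$

Suppose that $\mathrm P(\Lambda_{m'}>b)$ is bounded away from zero along a subsequence. By the bounded differences inequality (McDiarmid, 1989), $x$ is then within Hamming distance $m''-m'$ of this event with probability tending to one. Hence $\mathrm P(\Lambda_{m''}>b)\to1$, contrary to the choice of $b$. Thus $\mathrm P(\Lambda_{m'}>b)\to0$. This use of concentration is familiar from Mahloujifar, Diochnos and Mahmoody (2019).

Next split the indices into a fixed number $k\ge2$ of blocks, each of size at most $m''-m'$. For an event $\mathcal B$, let $\mathcal B_j$ consist of the samples that agree outside block $j$ with some sample in $\mathcal B$. The Loomis-Whitney inequality for product measures (Finner, 1992) states that $\mathrm P(\mathcal B)^{k-1}\le\prod_j\mathrm P(\mathcal B_j)$. For $\mathcal B=\{\Lambda_{m'}>v\}$ we have $\mathcal B_j\subset\{\Lambda_{m''}>v\}$. So for $v\ge b$
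$$\mathrm P(\Lambda_{m'}>v)\le\mathrm P(\Lambda_{m'}>b)^{1/k}\,\mathrm P(\Lambda_{m''}>v).$$
Integrating over $v\ge b$ gives (15).

Now let $y$ look normal and agree with $x$ on a set $A$ of size $n-m'$. Let $w_i$ and $f_i$ be the eigenvalues of $S_A(y)$ and $S_A(y)^{-1}S_{A^c}(y)$, in decreasing order. If $x$ is regular, Lemma 2 applies to both lists. By von Neumann's trace inequality and the multiplicativity of determinants,
$$\tau(S(y))\le\frac1p\sum_iw_i(1+f_i)=t(\varepsilon')+o(1),$$
$$\operatorname{ld}S(y)=\frac1p\sum_i\log\big(w_i(1+f_i)\big)=\operatorname{ld}S(x)+o(1)=-r+o(1).$$
So $L(sS(y),I)\le\phi(s,\varepsilon')+o(1)$ uniformly.

If $x$ is not regular, condition (A) for $y$ still gives $S_A(x)\preceq S(y)\preceq(16/c_0)S_A(x)$. By Lemma 1 this event contributes $o(1)$ to the risk. Together with (15), we obtain
$$\limsup_n R_n(V^{(s)},m')\le\max\{b,\phi(s,\varepsilon')\}.$$
Letting $b$ decrease and $\varepsilon''\downarrow\varepsilon$ proves the inequality in (13).

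Finally, $V^{(s)}(x)=sS(x)$ for regular $x$. The remaining event contributes $o(1)$ by (15) and Lemma 1. So $R(V^{(s)})=\phi(s,0)$. ∎

### 3.3 Robustness

Formula (14) is explicit whenever its second term is the larger one. To prove that it is, we must show that the adversary gains almost nothing from data that do not look normal. The margin is only $t-1-\log t$, which is of order $\varepsilon^2$, whereas the effect of the outliers is of order $\varepsilon$.

**Theorem 3.** *For every $\kappa\in(0,1)$ there are $\varepsilon_0>0$ and $c$ such that the following hold for all $0<\varepsilon<\varepsilon_0$.*

*(a) The estimator (7) is fully efficient, and*
$$M(\widehat V,\varepsilon)=r+t(\varepsilon)-1=\min\{M(V,\varepsilon):V\text{ fully efficient}\}.$$

*(b) $0\le M^*(\varepsilon)-r-\log t(\varepsilon)\le c\,\varepsilon^{15/7}$.*

The main step is a bound for an arbitrary distribution on the plausible pairs. We delete the observations that this distribution often regards as outliers. Any two of the remaining ones then belong to a common plausible set, and this forces the remaining data to be normal to second order.

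**Lemma 3.** *The following holds for all sufficiently small $\varepsilon_1$, depending on $\kappa$, and each fixed $\mu\in(0,\varepsilon_1]$. Let $x$ be regular, and let $y$ differ from $x$ in at most $n\varepsilon_1$ positions. Let $\pi$ be a distribution on the pairs plausible for $y$, with $\varepsilon_A\le\varepsilon_1$ and $\mathbb E_\pi\varepsilon_A\le\mu$. Put $\bar t=\mathbb E_\pi t(\varepsilon_A)$. Then, uniformly in $x$, $y$ and $\pi$,*
$$\min_{V\in\mathcal V(y)}\mathbb E_\pi L(V,\Sigma)\le r+\log\bar t+c\,\varepsilon_1^{1/7}\mu^2+o(1).$$

**Proof:**

*Step 1: the retained observations.* Let $D_0=\{i:\pi(i\notin A)\ge1/7\}$, so that $|D_0|\le7\mu n$. The event $\{\varepsilon_A\le7\mu\}$ has $\pi$-probability at least $6/7$. Conditionally on it, each $i\notin D_0$ lies outside $A$ with probability less than $1/6$.

Draw $k=\lceil216\log(1/\mu)\rceil$ independent sets $A_1,\dots,A_k$ from this conditional law, and put $O_j=A_j^c$. Let $D_1$ consist of the indices outside $D_0$ that belong to at least $k/4$ of the $O_j$. By Hoeffding's inequality, $\mathbb E|D_1|\le n\exp(-k/72)\le n\mu^3$. Fix a realization with $|D_1|\le n\mu^3$.

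Put $D=D_0\cup D_1$, $U=D^c$, $d=|D|/n$ and $\delta_A=|D\setminus A|/n$. Then
$$d\le8\mu,\qquad\mathbb E_\pi\delta_A\ge(d-\mu^3)/7. \tag{16}$$
Each $O_j$ has at most $7\mu n$ elements, and each index in $U$ lies in fewer than $k/4$ of them.

Our candidate is $V=S_U(y)/(\bar t(1-d))$. The unaltered indices in $A_j$ form a large set, so (A) gives $S_{A_j}(y)\preceq(256/c_0)I$. The sets $A_j$ cover $U$, and $U$ contains a large set of unaltered indices. Hence $c_0I\preceq S_U(y)\preceq(256k/c_0)I$. By (9), $V\in\mathcal V(y)$ for large $n$.

*Step 2: a Gram matrix.* Fix a plausible pair $(A,\Sigma)$ with $\varepsilon_A\le\varepsilon_1$. Put
$$O=U\setminus A,\qquad F=U\cap A\cap\bigcup_jO_j,\qquad E=O\cup F,\qquad C=U\setminus E.$$
Put also $e=\varepsilon_A+7k\mu$. Then $|E|\le en$ and $e\le c\,\varepsilon_1\log(1/\varepsilon_1)$. So $C$ is large, and it is contained in $A$ and in every $A_j$. Define the $|E|\times|E|$ matrices
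$$G(y)=\frac1nY_ES_C(y)^{-1}Y_E',\qquad N(y)=G(y)-\alpha I,\qquad\alpha=\frac{p}{|C|-p},$$
and define $G(x)$ and $N(x)$ in the same way. We claim that, for both $x$ and $y$,
$$\|N\|\le c,\quad\text{and all but }o(n)\text{ eigenvalues of }N\text{ lie in }[-c\sqrt e,c\sqrt e]. \tag{17}$$

For $x$ this follows from Lemma 2 and the endpoints in (3). Let $P_j$ be the coordinate projection onto $E\cap A_j$. The same reasoning gives (17) for $P_jN(y)P_j$, since this matrix involves only observations in $A_j$.

Put $Q_j=I-P_j$ and $\bar Q=k^{-1}\sum_jQ_j$. By Step 1, $\|\bar Q\|\le1/4$. We have the identity
$$N=\frac1k\sum_jP_jNP_j+\bar QN+N\bar Q-\frac1k\sum_jQ_jNQ_j .$$
The map $N\mapsto k^{-1}\sum_jQ_jNQ_j$ is positive and sends $I$ to $\bar Q$. So its norm is at most $1/4$ with respect to the operator norm. It is self-adjoint, and by duality and interpolation the same bound holds for every Schatten norm $\|\cdot\|_q$. Therefore
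$$\|N(y)\|_q\le4\max_j\|P_jN(y)P_j\|_q,\qquad1\le q\le\infty .$$
The case $q=\infty$ bounds $\|N(y)\|$. For finite $q$ we get $n^{-1}\operatorname{tr}|N(y)|^q\le(c\sqrt e)^q+o(1)$, with $c$ independent of $q$. So at most $(2^{-q}+o(1))n$ eigenvalues exceed $2c\sqrt e$ in modulus. Since $q$ is arbitrary, (17) follows.

*Step 3: comparison of $y$ with $x$.* Let $\Pi_1,\dots,\Pi_l$ be coordinate projections, each onto $O$, $F$ or $E$. Call $\Delta_l$ the absolute difference between the values of $n^{-1}\operatorname{tr}(\Pi_1N\cdots\Pi_lN)$ for $y$ and for $x$. Then
$$\Delta_1=o(1),\qquad\Delta_2=o(1),\qquad\Delta_l\le14\,l\mu(c\sqrt e)^l+o(1)\quad(l\ge3). \tag{18}$$

To prove the first two relations, split $E$ into at most $2^{k+1}$ cells according to membership in $O,O_1,\dots,O_k$. By Step 1, any two cells $B$ and $B'$ lie in a common $A_j$. The traces in question are linear combinations of cell sizes and of the numbers $\operatorname{tr}(S_BS_C^{-1})$ and $\operatorname{tr}(S_BS_C^{-1}S_{B'}S_C^{-1})$. Lemma 2 applies to these.

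For the third relation, replace the $\Pi_i$ by $\Pi_iP_1$ one at a time. Each replacement is a perturbation of rank at most $7\mu n$. By (17) it changes the trace by at most $7\mu n(c\sqrt e)^l+o(n)$. At the end only observations in $A_1$ are involved, and Lemma 2 applies again.

Now consider the $|O|\times|O|$ matrix $K(y)=n^{-1}Y_OS_{A\cap U}(y)^{-1}Y_O'$, and its counterpart $K(x)$. Since $A\cap U=C\cup F$, the Woodbury and Schur formulas give
$$K=\alpha I+N_{OO}-N_{OF}\big((1+\alpha)I+N_{FF}\big)^{-1}N_{FO},\qquad\det(I+K)=\frac{\det(I+G)}{\det(I+G_{FF})}. \tag{19}$$
In particular $\|K\|\le c$, and all but $o(n)$ eigenvalues of $K$ are within $c\sqrt e$ of $\alpha$.

Truncate the eigenvalues of $N$ to the interval in (17). This is a bounded perturbation of rank $o(n)$. It preserves (18), and it changes $\operatorname{tr}K$ and $\log\det(I+K)$ by $o(n)$. After truncation $\|N\|\le c\sqrt e\le1/2$, so the inverse and the log-determinants in (19) can be expanded in power series in $N$. By (18), only terms of degree three or more contribute to the difference between $y$ and $x$. Hence
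$$|\operatorname{tr}K(y)-\operatorname{tr}K(x)|+\left|\log\frac{\det(I+K(y))}{\det(I+K(x))}\right|\le c\mu e^{3/2}n+o(n). \tag{20}$$

Let $\xi_i(y)$ and $\xi_i(x)$ be the eigenvalues of $K(y)$ and $K(x)$, in decreasing order. We also have
$$\sum_i|\xi_i(y)-\xi_i(x)|\le c\mu\sqrt e\,n+o(n). \tag{21}$$
Indeed, the left side is the $L^1$ distance between the two counting functions $v\mapsto\#\{i:\xi_i>v\}$. Deleting the observations in $O_1$ changes each counting function by at most $7\mu n$, by interlacing. After this deletion their $L^1$ distance is $o(n)$, by Lemma 2. So the interval $|v-\alpha|\le c\sqrt e$ contributes at most $c\mu\sqrt e\,n+o(n)$. Its complement contributes $o(n)$.

*Step 4: the loss.* Let $w_1\ge\dots\ge w_p$ be the eigenvalues of $\Sigma^{-1}S_A(y)$. They dominate those of $\Sigma^{-1}S_{A\cap U}(y)$. By (B) and von Neumann's inequality,
$$\tau(\Sigma^{-1}S_U(y))\le1-\varepsilon_A-d+\delta_A+\frac1p\sum_{i\le|O|}w_i\xi_i(y)+o(1). \tag{22}$$

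The density (2), with $a=1-\varepsilon_A$, vanishes like a square root at $w_+$. So $|w_i-w_+|\le ce^{2/3}$ for all but $o(n)$ of the indices $i\le n\varepsilon_A$. Write $w_i=w_++(w_i-w_+)$, and apply (20) to the first part and (21) to the second. This yields
$$\frac1p\sum_{i\le|O|}w_i\big(\xi_i(y)-\xi_i(x)\big)\le c\mu e^{7/6}+o(1). \tag{23}$$

Next we measure the benefit of deleting $D$. Let $\xi_i^*$, $i\le n\varepsilon_A$, be the decreasing eigenvalues of $K^*=n^{-1}X_{A^c}S_A(x)^{-1}X_{A^c}'$. By Lemma 2 and (4),
$$1-\varepsilon_A+\frac1p\sum_{i\le n\varepsilon_A}w_i\xi_i^*=t(\varepsilon_A)+o(1).$$

The matrix $K(x)$ is a principal submatrix of $K^*$ plus a positive semidefinite matrix of rank at most $dn$. Thus its counting function exceeds that of $K^*$ by at most $dn$. All but $o(n)$ eigenvalues of both matrices are within $c\sqrt{\varepsilon_1}$ of $\kappa/(1-\kappa)$. Hence
$$\sum_{i\le|O|}(\xi_i(x)-\xi_i^*)_+\le c\sqrt{\varepsilon_1}\,dn+o(n).$$

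There are $n\delta_A$ indices with $|O|<i\le n\varepsilon_A$. For all but $o(n)$ of them,
$$w_i\xi_i^*\ge\frac{\kappa(1+\sqrt\kappa)^2}{1-\kappa}-c\sqrt{\varepsilon_1}=\kappa(1+\beta)-c\sqrt{\varepsilon_1}.$$
Insert the last three displays and (23) into (22). Since $\delta_A\le d$ and $t(\varepsilon_A)-1\le c\varepsilon_1$, we obtain
$$\frac{\tau(\Sigma^{-1}S_U(y))}{1-d}\le t(\varepsilon_A)-\beta\delta_A+c\sqrt{\varepsilon_1}\,d+c\mu e^{7/6}+o(1). \tag{24}$$

For the determinant, use $\det S_U=\det S_{A\cap U}\det(I+K)$, Lemma 2 and (20). They show that $\operatorname{ld}(\Sigma^{-1}S_U(y))$ is within $c\mu e^{3/2}+o(1)$ of $\operatorname{ld}S_U(x)$. By (2),
$$-\operatorname{ld}\frac{S_U(x)}{1-d}=r\Big(\frac{\kappa}{1-d}\Big)+o(1)\le r+\rho d+cd^2+o(1),\qquad\rho=\kappa r'(\kappa). \tag{25}$$

*Step 5: averaging.* The benefit $\beta$ of deleting an outlier is at least eight times the cost $\rho$ of deleting an observation, because
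$$\beta=2\sum_{j\ge1}(\kappa^{j-1/2}+\kappa^j)\ge8\sum_{j\ge1}\frac{\kappa^j}{j+1}=8\rho .$$
Also
$$\mathbb E_\pi e^{7/6}\le c\mu\varepsilon_1^{1/6}+c(\mu\log(1/\mu))^{7/6}\le c\mu\varepsilon_1^{1/7}.$$
Average (24) and (25) over $\pi$, and use (16). The result is
$$\mathbb E_\pi L(V,\Sigma)\le r+\log\bar t+d\Big(\rho-\frac{\beta}{7\bar t}+c\sqrt{\varepsilon_1}\Big)+c\,\varepsilon_1^{1/7}\mu^2+o(1).$$
Since $\bar t\le1+c\varepsilon_1$, the coefficient of $d$ is negative for small $\varepsilon_1$. ∎

**Proof of Theorem 3:** By (9) and Lemma 1, the worst loss of any estimator with values in $\mathcal V(y)$ has $L^2$ norm $O(n)$. So the event that $x$ is not regular contributes $o(1)$ to its risk. Assume from now on that $x$ is regular, and that $y$ differs from it in at most $n\varepsilon_0$ positions.

(a) Call $v_n$ the optimal value in (7). The loss is continuous, and convex in $V$. Both $\mathcal V(y)$ and the set of pairs are compact. By the minimax theorem there is a distribution $\pi$ with
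$$v_n=\min_{V\in\mathcal V(y)}\mathbb E_\pi L(V,\Sigma)-\bar t .$$

Take any sequence of samples $(x,y)$, and pass to a subsequence along which $\mathbb E_\pi\varepsilon_A\to\mu_0$. By (5), $\bar t-1\ge\kappa\,\mathbb E_\pi\varepsilon_A$. Also $\bar t-1-\log\bar t\ge(\bar t-1)^2/4$, since $\bar t\le2$. Apply Lemma 3 with $\varepsilon_1=\varepsilon_0$ and $\mu=\min(\mu_0+\zeta,\varepsilon_0)$, and let $\zeta\downarrow0$. We get
$$\limsup_nv_n\le r-1-\mu_0^2\big(\kappa^2/4-c\,\varepsilon_0^{1/7}\big).$$
Choose $\varepsilon_0$ so that the last parenthesis is positive. Then $v_n\le r-1+o(1)$ uniformly.

If $y$ agrees with $x$ on a set $A$ of size $n-m$, with $m\le n\varepsilon_0$, then $(A,I)$ is plausible. Therefore
$$L(\widehat V(y),I)\le r+t(m/n)-1+o(1).$$
For $m=0$ this gives full efficiency. In general it gives $M(\widehat V,\varepsilon)\le r+t(\varepsilon)-1$. The reverse inequality holds for all fully efficient estimators, by (14) with $s=1$.

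(b) The lower bound is part of Theorem 2. Take $\varepsilon_1\in(\varepsilon,\varepsilon_0)$. Consider the estimator that minimizes, over $\mathcal V(y)$, the maximum of $L(V,\Sigma)$ over the plausible pairs with $|A|=n-[n\varepsilon_1]$. If there are none, let it equal $V_0$. By the minimax theorem and Lemma 3 with $\mu=\varepsilon_1$, its loss under $[n\varepsilon_1]$ replacements is at most $r+\log t(\varepsilon_1)+c\,\varepsilon_1^{15/7}+o(1)$. Letting $\varepsilon_1\downarrow\varepsilon$ completes the proof. ∎

## 4 The price of full efficiency

Define the *price* as the amount by which the least maximum risk of fully efficient estimators exceeds $M^*(\varepsilon)$. By Theorem 2 it equals $(r+t-1-M^*)_+$, and so it never exceeds $t-1-\log t$.

In relative terms, full efficiency multiplies the minimax risk by at most $(r+t-1)/(r+\log t)$. This ratio increases with $t$, so (5) gives numerical bounds. In the limit, the increase is below 1.3% for $n/p=10$ and $\varepsilon=0.1$, and below 7% for $n/p=5$ and $\varepsilon=0.2$. This supports the aim of Maronna and Yohai (2013): at these ratios, full efficiency need not cost much robustness.

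### 4.1 Small contamination rates

The price is nevertheless positive at small rates. By Theorem 3 and (6), for each $\kappa$ it equals
$$\frac{2\kappa}{(1-\sqrt\kappa)^2}\,\varepsilon^2+O(\varepsilon^{15/7}).$$

Moreover $\phi(s,\varepsilon)-r-\log t=st-1-\log(st)$. So for $\varepsilon<\varepsilon_0$, the right side of (14) is exactly $\phi(s,\varepsilon)$ whenever $st\ge1+c\,\varepsilon^{15/14}$. This covers all of the interval $[1/t,1]$ except for a fraction $O(\varepsilon^{1/14})$ of it. On that range, each gain in efficiency strictly raises the least maximum risk, by the amount given in (4).

### 4.2 Large contamination rates

The other term in (14) can also be the larger one.

**Theorem 4.** *Let $(3-\sqrt5)/2<\varepsilon<1/2$. For all sufficiently small $\kappa$, the price of full efficiency is zero.*

**Proof:** Split the indices into $C$, $B_1$ and $B_2$, with $|B_1|=|B_2|=m=[n\varepsilon]$. Write $S_C(x)=\Gamma\operatorname{diag}(w_i)\Gamma'$ with decreasing $w_i$, and put
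$$g=\Gamma\operatorname{diag}\big(\sqrt{w_{p+1-i}/w_i}\big)\Gamma'.$$
Reversing the eigenvalues preserves the law of $S_C$ and its independence from $X_CS_C^{-1/2}$. So the vectors $x_i^*=gx_i$, $i\in C$, are independent standard normal. Complete them to a standard normal sample $x^*$.

Let $y$ equal $x$ on $C\cup B_1$ and $g^{-1}x^*$ on $B_2$. Then $y$ is within $m$ replacements of $x$, and $gy$ is within $m$ replacements of $x^*$. Since $\det g=1$, equivariance and (1) show that the average of the two losses is at least $\operatorname{ld}((g+g^{-1})/2)$. By Fatou's lemma, with $w$ now the quantile function of $\mathcal W_{1-2\varepsilon}$,
$$M^*(\varepsilon)\ge\int_0^1\log\frac{w(u)+w(1-u)}{2\sqrt{w(u)w(1-u)}}\,du .$$

As $\kappa\to0$, the standardized law (2) has bounded support and tends to the semicircle law, which is symmetric. Hence the integral is $\kappa/(2(1-2\varepsilon))+o(\kappa)$. On the other hand, (5) gives
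$$r+t-1\le\frac\kappa2\,\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}+O(\kappa^2).$$
The first coefficient of $\kappa$ exceeds the second when $\varepsilon+\sqrt\varepsilon>1$, that is, when $\varepsilon>(3-\sqrt5)/2$. ∎

The location of the boundary between the two behaviors in the $(\kappa,\varepsilon)$ plane remains open.
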